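# Second-Order Tracking Through Singularities: Online Estimation in Analytic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass estimation when the true distribution is a singular point of the model, as happens for overfitted mixtures, factor models and neural networks. There the Fisher information degenerates, the batch optimum need not follow a smooth branch, and its risk constant is not bounded by any function of the dimension. We give an explicit **second-order recursion** that stores only the current parameter. In every analytic model of rank $r$, and at every true distribution, its excess log-loss is at most $r/(2T)+o(1/T)$. The loss multiplied by $2T$ is asymptotically dominated by $\chi^2_r$. No identifiability, nondegeneracy or finite-dimensional sufficient statistic is required, and a simple safeguard makes the result hold from any initialization. At regular points the recursion agrees with the batch estimator to first order. We also prove a **first-order barrier**: in a two-component Gaussian mixture, no recursion linear in the score can sustain the batch rate, whatever gain matrices it uses. Resolution of singularities enters the proof but not the algorithm.

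## 1 Introduction

An online estimator sees each observation once and is judged against a batch fit. In a regular model with $d$ parameters the benchmark is classical. The excess log-loss $K(\theta)=\mathrm{KL}(p_*\|p_\theta)$ of the maximum likelihood estimator satisfies
$$2T\,K(\widehat\theta_T)\Rightarrow\chi^2_d ,$$
which corresponds to risk $d/(2T)$.

Li and Song (2026) recover the batch asymptotics by following the empirical optimum with a higher-order predictor and a corrector. They need a finite-dimensional statistic that determines the score, an invertible Hessian, and a start inside a contraction region. Under these conditions higher order does not affect the leading risk, because the lag is already $O(1/T)$ without a predictor.

Latent-variable models often violate the first two conditions. Gaussian mixtures have no finite-dimensional sufficient statistic. One redundant component, factor or hidden unit makes the Fisher information singular, and the true parameters can then form a set with crossings and cusps. The benchmark itself fails there: with only two parameters, the batch risk constant can be arbitrarily large.

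We show that an online estimator can meet the classical benchmark at all such points. The recursion is
$$u_t=\frac1t\Big(\mathcal I+\frac{\log t}{t}\,\mathrm{Id}+\frac{Q}{t\log t}\Big)^{-1}\nabla\log p_{\theta_{t-1}}(Y_t),
\qquad
\theta_t=\theta_{t-1}+u_t-\tfrac12\Gamma(u_t,u_t),$$
with rare outliers skipped. Here $\mathcal I$ is the Fisher information, $Q$ is a curvature matrix and $\Gamma$ is an acceleration term. All three are computed from the first two derivatives of the density at $\theta_{t-1}$.

The reason is geometric. Near the true density an analytic model is almost a cone, so at every nearby parameter some tangent direction points almost straight at the truth. The tangent space turns slowly along that direction. Damping by $Q$ therefore suppresses noise where the model bends sharply and leaves the useful direction intact. The acceleration term prevents the remaining noise from carrying the iterate out of the narrow, curved valleys of $K$.

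**Contributions.**

1. **The classical risk bound at every singularity.** The recursion has risk at most $r/(2T)+o(1/T)$ and a $\chi^2_r$ tail bound, where $r\le d$ is the rank of the model (Theorem 1).
2. **Arbitrary initialization.** On a compact parameter space, a safeguard removes the need for a local start. This gives confidence sets that are asymptotically valid at each singular point (Theorem 2).
3. **Transfer without compressibility.** At regular points the recursion has the linear expansion of the batch estimator (Theorem 3).
4. **A statistical need for second order.** Every recursion linear in the score loses a power of $t$ in an elementary mixture model (Theorem 4).

**Scope.** The model is correctly specified. All limits are taken for a fixed model and a fixed true distribution. We do not claim uniformity over the truth.

## 2 Setup

### 2.1 Analytic models

Let $\Theta$ be an open subset of $\mathbb R^d$ or the torus $(\mathbb R/2\pi\mathbb Z)^d$. The densities $p_\theta(y)$ are positive and $C^2$ in $\theta$. The observations $Y_1,Y_2,\dots$ are independent with density $p_*=p_{\theta_*}$ and law $P_*$. Put
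$$\rho_\theta=p_\theta/p_*,\qquad K(\theta)=-\mathbb E\log\rho_\theta(Y_1),\qquad Z=\{\theta:K(\theta)=0\}.$$

**Assumption 1 (Analytic likelihood ratio).** The function $K$ is continuous, and $\{K\le k_0\}$ is compact for some $k_0>0$. On a neighborhood of $Z$, the map $\theta\mapsto\rho_\theta$ is real-analytic with values in $L^{16}(P_*)$, and $1/\rho_\theta$ is bounded in $L^{16}(P_*)$.

The *rank* $r$ is the largest rank of the Fisher information on this neighborhood. We exclude the trivial case $r=0$.

**Assumption 2 (Compact model).** The space $\Theta$ is the torus, and $\sup_\theta\mathbb E|\log p_\theta(Y_1)|^q<\infty$ for every $q$.

Assumption 2 is used only for Theorem 2. Since degenerate parametrizations are allowed, the torus covers boxes, balls and simplices, including their boundaries: write the coordinates in terms of sines and cosines.

### 2.2 Density coordinates

Let $\eta_\theta=\rho_\theta-1$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P_*)$. At a given $\theta$, define
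$$\langle f,f'\rangle_\theta=\mathbb E[ff'/\rho_\theta],\qquad Ju=D\rho_\theta[u],\qquad B(u,w)=D^2\rho_\theta[u,w].$$
The adjoint $J^*$ is taken in $\langle\cdot,\cdot\rangle_\theta$, so $\mathcal I=J^*J$ is the Fisher information. Inner products between derivatives have the form $\int \partial^\alpha p_\theta\,\partial^\beta p_\theta/p_\theta$. They do not involve the unknown $p_*$.

Since $\mathbb E[Ju]=0$ and $1/\rho_\theta=1-\eta_\theta/\rho_\theta$, the score $s=\nabla\log p_\theta(Y)$ has mean
$$\mathbb E s=-J^*\eta_\theta. \tag{1}$$

## 3 Method

### 3.1 Acceleration and curvature

For $\lambda>0$, set $g=\mathcal I+\lambda\,\mathrm{Id}$ and $\widetilde Ju=(Ju,\sqrt\lambda\,u)$. Pairs carry the sum of $\langle\cdot,\cdot\rangle_\theta$ and the Euclidean inner product. Define
$$\Gamma(u,w)=g^{-1}J^*B(u,w),\qquad
N(u,w)=\big(B(u,w)-J\Gamma(u,w),\,-\sqrt\lambda\,\Gamma(u,w)\big). \tag{2}$$
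Thus $N(u,w)$ is the part of $(B(u,w),0)$ orthogonal to the range of $\widetilde J$. The curvature matrix is the symmetric matrix $Q$ with
$$u^\top Qu=\sum_{j=1}^d\|N(u,e_j)\|_\theta^2, \tag{3}$$
where $e_1,\dots,e_d$ is any $g$-orthonormal basis. It measures how fast the damped tangent space turns in direction $u$.

### 3.2 The recursion

> **Algorithm 1 (Second-order recursion).** At time $t\ge3$, with all quantities evaluated at $\theta_{t-1}$:
>
> 1. Set $\lambda=(\log t)/t$, $\mu=1/(t\log t)$ and $G=(g+\mu Q)^{-1}$.
> 2. Compute $s=\nabla\log p_{\theta_{t-1}}(Y_t)$, $\zeta=(s^\top Gs)^{1/2}$ and $u=Gs/t$.
> 3. If $\zeta\le t^{1/8}$, set $\theta_t=\theta_{t-1}+u-\frac12\Gamma(u,u)$. Otherwise set $\theta_t=\theta_{t-1}$.

A step is also skipped if it would leave $\Theta$ or if a required integral diverges. Neither happens near $Z$ for large $t$. Given the model integrals, a step takes $O(d^4)$ arithmetic operations.

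### 3.3 Safeguard

On the torus we add a coarse pilot search. For each power of two $n$, the observations in $(n/2,n]$ are also used to scan a uniform grid with $\lfloor n^{1/(2d)}\rfloor$ points per axis. Each grid point receives its own $\lfloor\sqrt n/2\rfloor$ consecutive observations. The pilot $\bar\theta_n$ is the point with the largest average log-likelihood.

After step $n$, replace $\theta_n$ by $\bar\theta_n$ if
$$d_H^2(\theta_n,\bar\theta_n)>n^{-1/(16d)},\qquad d_H^2(\theta,\theta')=\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2 .$$
The scan stores $O(d)$ numbers and evaluates at most one extra density per observation.

## 4 Theory

The argument has three parts: a geometric property of analytic models, a one-step estimate, and a comparison with a diffusion. They appear in Appendices I, II and III. Appendix IV proves the lower bound.

### 4.1 Risk at an arbitrary singularity

**Theorem 1 (Local risk bound).** *Under Assumption 1 there are $k_1>0$ and $t_1$ with the following properties. Start Algorithm 1 at a time $t_0\ge t_1$ from a point with $K(\theta_{t_0})\le k_1/8$. Let $\Omega$ be the event that $K(\theta_t)\le k_1$ for all $t\ge t_0$.*

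*(a) $\mathbb P(\Omega)\to1$ as $t_0\to\infty$, uniformly in the starting point.*

*(b) For each such start and every $x>0$,*
$$\limsup_{T\to\infty}T\,\mathbb E[K(\theta_T);\Omega]\le\frac r2,\qquad
\limsup_{T\to\infty}\mathbb P\big(2TK(\theta_T)>x,\ \Omega\big)\le\mathbb P(\chi_r^2>x).$$

*(c) For every $b<\infty$ and $0<\beta<1$, uniformly over starts with $K(\theta_{t_0})\le b/t_0$,*
$$\mathbb P\big(K(\theta_t)\le t^{-\beta}\text{ for all }t\ge t_0\big)\to1\qquad(t_0\to\infty).$$

In logarithmic time, $t\|\eta_{\theta_t}\|^2$ behaves like the squared radius of an Ornstein–Uhlenbeck process. Its effective dimension varies along the trajectory but never exceeds $r$.

### 4.2 Arbitrary initialization

**Theorem 2 (Global risk bound).** *Under Assumptions 1 and 2, Algorithm 1 with the safeguard satisfies, from any initial point and for every $x>0$,*
$$\limsup_{T\to\infty}T\,\mathbb EK(\theta_T)\le\frac r2,\qquad
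\limsup_{T\to\infty}\mathbb P\big(2TK(\theta_T)>x\big)\le\mathbb P(\chi_r^2>x).$$

Let $x_\alpha$ be the upper $\alpha$-quantile of $\chi^2_r$. The set
$$\{\theta:\ 2T\,\mathrm{KL}(p_\theta\|p_{\theta_T})\le x_\alpha\}$$
then contains all of $Z$ with asymptotic probability at least $1-\alpha$. The type of singularity need not be known, and $r$ may be replaced by $d$.

### 4.3 Batch-to-online transfer

**Theorem 3 (Regular points).** *In the setting of Theorem 1, suppose that $\mathcal I$ is invertible on $Z$ and that $J$ has the same range at all points of $Z$. Let $\varphi_1,\dots,\varphi_d$ be an orthonormal basis of this range, and put $\xi_t=\sum_i\varphi_i(Y_t)\varphi_i$. Then*
$$T\,\mathbb E\Big[\Big\|\eta_{\theta_T}-\frac1T\sum_{t\le T}\xi_t\Big\|^2;\ \Omega\Big]\to0 .$$

The average of the $\xi_t$ is the classical linear expansion of the batch estimator in density coordinates. Whenever that expansion holds, the lag behind the batch fit is $o_P(T^{-1/2})$ on $\Omega$. The protection against singularities thus costs no first-order efficiency.

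### 4.4 A barrier for first-order recursions

A *first-order recursion* has the form
$$\theta_t=\theta_{t-1}+M_t\nabla\log p_{\theta_{t-1}}(Y_t),$$
where the matrix $M_t$ may depend on the whole past and on the truth. This includes stochastic gradient and natural gradient with any step sizes and damping.

Consider two models with parameter $\theta=(x,y)$ and truth $(0,0)$:

- **(A)** The mixture $\frac12\mathcal N(x,1-y)+\frac12\mathcal N(-x,1-y)$, with $y<1$. Set $k=4$.
- **(B)** The model $\mathcal N\big((y-x^2,\,x^k),\mathrm{Id}_2\big)$, for an integer $k\ge3$.

Both satisfy Assumption 1, and $K\asymp(y-x^2)^2+x^{2k}$ near the origin.

**Theorem 4 (First-order barrier).** *In either model, start at time $n$ from $\theta_n=(n^{-1/(2k)},n^{-1/k})$, so that $K(\theta_n)\asymp1/n$. If $\beta>\frac45+\frac2{5k}$, then, uniformly over first-order recursions,*
$$\mathbb P\big(K(\theta_t)\le t^{-\beta}\text{ for all }t\ge n\big)\to0\qquad(n\to\infty).$$

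For Algorithm 1 the same probability tends to one for every $\beta<1$, by Theorem 1(c). The barrier is $9/10$ in the mixture, and it approaches $4/5$ as $k$ grows.

## 5 Latent-variable specializations

### 5.1 Latent linear Gaussian models

Consider $\mathcal N(0,H\Sigma H^\top+R)$ with $R\succ0$ and $\Sigma=WW^\top$, where the entries of $W$ range over a box. Near $Z$ the covariance is close to the true one, so Gaussian integrability gives Assumption 1. Assumption 2 holds because the log-density is quadratic with bounded coefficients. The integrals in Algorithm 1 are Gaussian moments of polynomials.

Theorem 2 therefore covers the model of Li and Song with repeated eigenvalues, singular $\Sigma$, rank-deficient $H$, and any bound on the rank of $\Sigma$.

### 5.2 Mixtures and networks

Consider a Gaussian location mixture with known covariance, a fixed number of components, bounded means and arbitrary weights. The component densities divided by $p_*$ are entire in their means. They are bounded by $e^{C(1+|y|)}$ for complex means in a bounded set, and $1/\rho_\theta$ obeys the same bound for real parameters. Both assumptions follow, including at zero weights and coinciding components.

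The assumptions also hold for analytic positive probabilities on a finite sample space, such as restricted Boltzmann machines with bounded weights. They hold for $\tanh$ networks of any depth with bounded weights, Gaussian noise, and bounded inputs of known law.

### 5.3 Comparison with the batch estimator

Let $Y\sim\mathcal N(a\,c(\phi),\mathrm{Id}_{2m})$, where $|a|\le1$ and
$$c(\phi)=m^{-1/2}(\cos j\phi,\sin j\phi)_{j\le m}.$$
At $a=0$, the batch value of $2TK$ converges in law to $\max_\phi\langle c(\phi),\xi\rangle^2$, with $\xi$ standard normal. The vectors $c(2\pi l/m)$, $1\le l\le m$, are orthonormal. The limit therefore dominates the maximum of $m$ independent $\chi_1^2$ variables.

Hence the batch risk constant is at least $(1+o(1))\log m$ as $m\to\infty$. The recursion has constant at most $1$ for every $m$, since $r=2$. A bound in terms of $r$ alone could not have been obtained by transfer from the batch estimator.

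## 6 Discussion and limitations

At regular points, higher-order prediction improves a lag that is already negligible. At singular points it can change the rate. Order two suffices for all analytic singularities, because damping keeps a typical parameter step at $o(t^{-1/2})$. The cubic error is then smaller than the restoring drift, which has size $t^{-3/2}$.

The bounds are pointwise in the truth. The comparison in Section 5.3 does not imply uniform superiority over maximum likelihood. The time needed to reach the asymptotic regime depends on the singularity, and for the safeguard it can be exponential in $d$. Like natural gradient, the recursion requires expectations under the fitted model. We report no experiments.

Theorem 4 concerns iterates in the stated coordinates. It does not cover averaged iterates, or coordinates chosen to straighten the valley.

## Related Works

**Recursive estimation and tracking.** Without damping and acceleration, Algorithm 1 is recursive Fisher scoring, or online natural gradient (Titterington, 1984; Amari, 1998). Its efficiency theory assumes invertible information. So do the corresponding results for averaged online EM (Cappé and Moulines, 2009) and equilibrium tracking (Li and Song, 2026).

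**Stochastic approximation at degenerate minima.** Tadić (2015) obtains rates that depend on the Łojasiewicz exponent. Dereich and Kassing (2023) prove a central limit theorem when the minimizers form a manifold with nondegenerate normal directions. Amari et al. (2006) analyze learning near particular singularities and argue that natural gradient avoids their plateaus. We know of no earlier explicit recursion proved to attain $O(1/T)$ risk at an arbitrary analytic singularity.

**Singular statistical models.** Hartigan (1985) and Drton (2009) describe failures of classical likelihood asymptotics. The use of resolution of singularities in statistics is due to Watanabe (2009), whose Bayesian predictive risk constants are at most $d/2$ and can be smaller. Lemma I.1 is a version of his standard form. Shirodkar (2026) relates the decay of Fisher information to the vanishing order of $K$. Dwivedi et al. (2020) analyze batch EM in particular singular mixtures.

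**Damping and acceleration.** The splitting (2) follows Bates and Watts (1980). The term $\Gamma$ is a form of geodesic acceleration (Transtrum and Sethna, 2012; Song, Song and Ermon, 2018). Damped preconditioning restores fast deterministic convergence in overparameterized factorization (Zhang et al., 2021) and under alignment conditions between residual and Jacobian (Díaz et al., 2025). Proposition I.3 derives an alignment property from analyticity alone, together with the curvature bound needed to control noise.

## Appendix I. Local geometry of an analytic model

**Conventions.** Constants $c,C$ depend only on the model and the truth. We write $\varepsilon=\|\eta_\theta\|$.

We use simultaneous resolution of singularities in the following form (Hironaka, 1964; Watanabe, 2009, Chapter 2). Take finitely many real-analytic functions near a point of Euclidean space, none identically zero. Then there is a proper analytic map $\pi$ from an analytic manifold onto a neighborhood of that point, with this property: every point of the manifold is the origin of coordinates in which each function, composed with $\pi$, is a monomial times a nowhere-zero analytic function.

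### Lemma I.1 (monomial form)

**Claim.** Let $F_1,\dots,F_n$ be analytic maps from a neighborhood of $\theta_0$ into real Hilbert spaces, none identically zero near $\theta_0$. Some neighborhood of $\theta_0$ is covered by the images of finitely many analytic maps $\pi$, each defined on a closed cube centered at $0$, such that $\pi(0)=\theta_0$ and
$$F_i(\pi(z))=z^{a^{(i)}}f_i(z),$$
with $f_i$ analytic and nowhere zero. If the Hilbert space is $L^2(P_*)$ and $F_i$ is analytic into $L^{16}(P_*)$, then so is $f_i$.

**Proof.** Resolve the functions $\|F_i\|^2$, and take a chart centered at a point of $\pi^{-1}(\theta_0)$. Nonnegativity forces even exponents, so $\|F_i\circ\pi\|\asymp|z^{a^{(i)}}|$.

Testing against linear functionals shows that a Taylor coefficient of $F_i\circ\pi$ vanishes unless its monomial is divisible by $z^{a^{(i)}}$. Dividing the series gives $f_i$, in either space, with $f_i(0)\ne0$. Shrink the chart so that no $f_i$ vanishes. By properness, finitely many such charts cover the preimage of a neighborhood of $\theta_0$. $\square$

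### Lemma I.2 (comparison of norms)

**Claim.** Let $\mathcal V_\theta$ be the span of $\eta_\theta$ and the first and second derivatives of $\rho_\theta$. For $\theta$ near $Z$ and $f,f'\in\mathcal V_\theta$,
$$\|f\|_{L^{16}}+\|f/\rho_\theta\|_{L^8}\le C\|f\|, \tag{I.1}$$
$$\big|\mathbb E[ff'/\rho_\theta^{\,j}]-\langle f,f'\rangle\big|\le C\varepsilon\|f\|\|f'\|,\qquad j=1,2. \tag{I.2}$$
Moreover,
$$K(\theta)=\tfrac12\varepsilon^2+O(\varepsilon^3),\qquad c\varepsilon\le d_H(\theta,\theta_*)\le\varepsilon. \tag{I.3}$$

**Proof.** A linear combination of the spanning functions is analytic jointly in $\theta$ and its coefficient vector. Apply Lemma I.1 at each point with $\theta\in Z$ and a unit coefficient vector, unless the combination vanishes identically nearby. The monomial cancels in the ratio of the $L^{16}$ and $L^2$ norms, so this ratio is locally bounded. Compactness and Hölder's inequality give (I.1).

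For (I.2), use $1/\rho-1=-\eta/\rho$ and $1/\rho^2-1/\rho=-\eta/\rho^2$, then Hölder's inequality and (I.1).

The expansion of $K=\mathbb E[\eta-\log(1+\eta)]$ follows from
$$|\eta-\log(1+\eta)-\eta^2/2|\le|\eta|^3(1+1/\rho).$$
Finally, $|\sqrt\rho-1|\le|\eta|$, and Cauchy–Schwarz gives $\varepsilon^2\le d_H\,\|\eta(1+\sqrt\rho)\|\le Cd_H\,\varepsilon$. $\square$

### Proposition I.3 (a radial direction of bounded curvature)

**Claim.** There is $\kappa\in(0,1]$ such that every $\theta$ near $Z$ admits a vector $v\in\mathbb R^d$ with
$$|v|\le C\varepsilon^\kappa,\qquad \|Jv-\eta_\theta\|\le C\varepsilon^{1+\kappa},\qquad v^\top Qv\le C\quad\text{for all }\lambda>0. \tag{I.4}$$

**Proof.** Since $Z$ is compact, it suffices to work near one $\theta_0\in Z$. If $\eta$ vanishes identically there, take $v=0$.

**STEP 1 (choice of direction).** For nonempty $S\subset\{1,\dots,d\}$, define
$$W_S(\theta)=\bigwedge_{j\in S}\partial_j\rho_\theta .$$
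This is an analytic map into the Hilbert exterior power of $L^2(P_*)$. Put $W_\emptyset=1$. Apply Lemma I.1 to $\eta$ and to those $W_S$ that are not identically zero.

Write $\theta=\pi(z)$ and $\eta\circ\pi=z^af$. We have $a\ne0$ because $\eta_{\theta_0}=0$. Among the indices with $a_i>0$, choose $i$ with $|z_i|$ smallest. Then
$$|z_i|^{|a|}\le|z^a|\le C\varepsilon .$$
Set $v=(z_i/a_i)\,\partial_i\pi(z)$. By the chain rule,
$$Jv=\frac{z_i}{a_i}\partial_i(z^af)=\eta_\theta+\frac{z_i}{a_i}z^a\partial_if .$$
This proves the first two bounds, with $1/\kappa$ the largest $|a|$ over the finitely many charts.

The same calculation for $W_S\circ\pi=z^bf_S$ gives
$$\partial_vW_S=\frac{b_i}{a_i}W_S+\frac{z_i}{a_i}z^b\partial_if_S,
\qquad\text{so}\qquad
\|\partial_vW_S\|\le C\|W_S\|. \tag{I.5}$$
The inequality is trivial if $W_S$ vanishes identically. Both $W_S$ and $\partial_vW_S$ lie in an exterior power of $\mathcal V_\theta$. By (I.2), the inequality therefore also holds in the norm induced by $\langle\cdot,\cdot\rangle_\theta$.

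**STEP 2 (curvature).** For a basis $e_1,\dots,e_d$ of $\mathbb R^d$, put
$$W=\widetilde Je_1\wedge\dots\wedge\widetilde Je_d,\qquad
\dot W=\sum_j\widetilde Je_1\wedge\dots\wedge(B(v,e_j),0)\wedge\dots\wedge\widetilde Je_d ,$$
where the $j$th factor is replaced in the $j$th summand. A change of basis multiplies both by the same determinant. Hence $\|\dot W\|_\theta/\|W\|_\theta$ does not depend on the basis.

In the standard basis, expand each factor into its function part and its Euclidean part. The resulting terms are orthogonal, so
$$\|W\|_\theta^2=\sum_S\lambda^{d-|S|}\|W_S\|_\theta^2,\qquad
\|\dot W\|_\theta^2=\sum_S\lambda^{d-|S|}\|\partial_vW_S\|_\theta^2 .$$
By (I.5), the ratio is bounded independently of $\lambda$.

In a $g$-orthonormal basis, the vectors $\widetilde Je_j$ are orthonormal and $\|W\|_\theta=1$. The tangential parts of the vectors $(B(v,e_j),0)$ contribute a multiple of $W$ to $\dot W$. The normal parts contribute $d$ terms of norms $\|N(v,e_j)\|_\theta$, orthogonal to each other and to $W$. Thus $v^\top Qv\le\|\dot W\|_\theta^2\le C$. $\square$

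## Appendix II. One step of the recursion

**Notation.** Fix a compact neighborhood $U$ of $Z$ on which Appendix I applies, $\varepsilon\le1$, and $\varepsilon^2/3\le K\le\varepsilon^2$. Choose it so that $\|\cdot\|$ and $\|\cdot\|_\theta$ are within a factor of two on $\mathcal V_\theta$. Choose $k_1\le k_0$ so that $\{K\le k_1\}$ lies in the interior of $U$.

At step $t$, write $\eta=\eta_{\theta_{t-1}}$, $\varepsilon=\|\eta\|$, and
$$\gamma=1/t,\qquad\Lambda=\log t,\qquad\sigma^2=\varepsilon^2+\gamma,\qquad\omega=\varepsilon^\kappa+\Lambda^{-1/2}.$$
Thus $\lambda=\gamma\Lambda$ and $\mu=\gamma/\Lambda$. Let $\mathbb E_t$ denote expectation given the past before $Y_t$. Put $X_t=t\|\eta_{\theta_t}\|^2$ and $\Delta X=X_t-X_{t-1}$.

### Proposition II.1 (drift and variance)

**Claim.** Let $t$ be large, $K(\theta_{t-1})\le k_1$ and $x=X_{t-1}$. Then $\theta_t\in U$, and there is a predictable $r_t\in[0,r]$ such that
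$$\mathbb E_t\Delta X=\gamma(r_t-x)+O\big(\gamma\omega(1+x)\big), \tag{II.1}$$
$$\mathbb E_t(\Delta X)^2=4\gamma x+O\big(\gamma\omega(1+x)\big), \tag{II.2}$$
$$|\Delta X|\le Ct^{-3/8}(1+x). \tag{II.3}$$

**Proof.**

**STEP 1 (damping preserves the radial drift).** The operator $A=JGJ^*$ is self-adjoint for $\langle\cdot,\cdot\rangle_\theta$. It satisfies $0\preceq A\preceq1$ and has rank at most $r$. Set $r_t=\operatorname{tr}A^2$. Completing the square gives
$$\|\eta-A\eta\|_\theta^2\le\langle\eta,(1-A)\eta\rangle_\theta
=\min_w\big\{\|\eta-Jw\|_\theta^2+\lambda|w|^2+\mu\,w^\top Qw\big\}.$$
Taking $w=v$ from Proposition I.3 bounds this by $C(\varepsilon^{2+2\kappa}+\lambda\varepsilon^{2\kappa}+\mu)$. The middle term is at most $\varepsilon^{2+2\kappa}$ if $\varepsilon^2\ge\lambda$, and at most $\lambda^{1+\kappa}\le C\mu$ otherwise. Therefore
$$\|A\eta-\eta\|\le C\omega\sigma. \tag{II.4}$$

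**STEP 2 (size of a step).** Let $w_j$ be the columns of $G^{1/2}$. Then $\|Jw_j\|_\theta\le1$ and $\zeta^2=\sum_j(Jw_j/\rho)^2(Y_t)$. By (I.1),
$$\mathbb E_t\zeta^8\le C. \tag{II.5}$$

We have $u^\top(g+\mu Q)u=\gamma^2\zeta^2$. Also $\|N(u,u)\|_\theta^2\le(u^\top Qu)(u^\top gu)$, by (3) and Cauchy–Schwarz. It follows that
$$\|Ju\|_\theta\le\gamma\zeta,\quad
|u|\le\sqrt{\gamma/\Lambda}\,\zeta,\quad
\|N(u,u)\|_\theta\le\gamma\sqrt\lambda\,\zeta^2,\quad
|\Gamma(u,u)|\le\gamma\zeta^2. \tag{II.6}$$
The last bound follows from the third, because $-\sqrt\lambda\,\Gamma$ is the Euclidean component of $N$.

An accepted step has length $O(t^{-3/8})$, so its segment stays in $U$. Let $n=B(u,u)-J\Gamma(u,u)$. On an accepted step, Taylor's theorem in $L^2(P_*)$ and (II.6) give
$$\eta_{\theta_t}-\eta=Ju+\tfrac12n+R,\qquad \|R\|\le C\gamma^{3/2}\Lambda^{-1/2}\zeta^3. \tag{II.7}$$
Since $\zeta\le t^{1/8}$, we also have $\|n/2+R\|\le C\gamma\zeta t^{-1/4}$. In particular $\|\eta_{\theta_t}-\eta\|\le Ct^{-7/8}$. Now
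$$\Delta X=t(\|\eta_{\theta_t}\|^2-\varepsilon^2)+\varepsilon^2,\qquad \varepsilon^2=x/(t-1),$$
which proves (II.3).

**STEP 3 (the quadratic term is almost orthogonal to the error).** The vector $N(u,u)$ is orthogonal to $\widetilde Jv$. Hence
$$|\langle\eta,n\rangle_\theta|
=\big|\langle(\eta,0)-\widetilde Jv,\,N(u,u)\rangle_\theta\big|
\le C\varepsilon^\kappa(\varepsilon+\sqrt\lambda)\,\gamma\sqrt\lambda\,\zeta^2 .$$
By (I.2), the same bound holds for $|\langle\eta,n\rangle|$.

Consider the ratio $\varepsilon^\kappa(\varepsilon+\sqrt\lambda)\sqrt\lambda/\sigma^2$. If $\varepsilon\ge\Lambda\sqrt\gamma$, it is at most $2\Lambda^{-1/2}$. Otherwise it is at most $2(\Lambda\sqrt\gamma)^\kappa\Lambda^{3/2}\le C\Lambda^{-1/2}$. Thus
$$|\langle\eta,n\rangle|\le C\gamma\omega\sigma^2\zeta^2 .$$
Also $|\langle\eta,R\rangle|\le C\gamma\omega\sigma^2\zeta^3$, because $\varepsilon\sqrt\gamma\le\sigma^2$. With $\mathbf 1_t$ the indicator of acceptance, we obtain
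$$\|\eta_{\theta_t}\|^2-\varepsilon^2
=\mathbf 1_t\big(2\langle\eta,Ju\rangle+\|Ju\|^2\big)+O\big(\gamma\omega\sigma^2(1+\zeta^3)\big). \tag{II.8}$$

**STEP 4 (moments).** Equation (1) gives $\mathbb E_tJu=-\gamma A\eta$. By (II.4),
$$\mathbb E_t\langle\eta,Ju\rangle=-\gamma\varepsilon^2+O(\gamma\omega\sigma^2).$$

By (I.2), $\mathbb E_t(w^\top s)^2=(1+O(\varepsilon))\,w^\top\mathcal Iw$ uniformly in $w$. Consequently
$$\mathbb E_t\|Ju\|^2=(1+O(\varepsilon))\,\gamma^2\operatorname{tr}(G\mathcal IG\mathcal I)=\gamma^2(r_t+O(\varepsilon)).$$

Take $w=GJ^*\eta$, so that $Jw=A\eta$. Then $\langle\eta,Ju\rangle=\gamma\,w^\top s+O(\gamma\varepsilon^2\zeta)$, and (II.4) gives
$$\mathbb E_t\langle\eta,Ju\rangle^2=\gamma^2\big(\varepsilon^2+O(\omega\sigma^2)\big).$$

By (II.5), inserting $\mathbf 1_t$ changes these three expectations by $O(\gamma\varepsilon t^{-7/8})$, $O(\gamma^2t^{-3/4})$ and $O(\gamma^2\varepsilon^2t^{-3/4})$ respectively. The first two changes are $O(\gamma\omega\sigma^2)$ and the third is $O(\gamma^2\omega\sigma^2)$.

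Since $\sigma^2\asymp\gamma(1+x)$, taking expectations in (II.8) proves (II.1). Equation (II.8) also gives
$$\Delta X=2t\,\mathbf 1_t\langle\eta,Ju\rangle+O\big(\sigma^2(1+\zeta^3)\big).$$
Squaring and using $\sigma\le C\omega$ proves (II.2). $\square$

## Appendix III. Risk bounds and transfer

**Conventions.** Decrease $k_1$ and choose $t_1$ so that the error in (II.1) is at most $\gamma(1+x)/4$ for $t\ge t_1$.

To accommodate the safeguard, we allow the output of any step to be replaced, in an adapted way, by a point of $U$ with smaller $\|\eta\|$. Lemma III.1 and Proposition III.2 use only upper bounds on nondecreasing functions of $X_t$, so they remain valid under such replacements.

The run starts at $t_0\ge t_1$ with $K(\theta_{t_0})\le k_1$. Let $\tau$ be the first time that $K(\theta_t)>k_1$.

### Lemma III.1 (moments and exit)

**Claim.** For every integer $p\ge2$,
$$\mathbb E[(1+X_t)^p;\tau\ge t]\le(t_0/t)^{p/2}(1+X_{t_0})^p+C_p, \tag{III.1}$$
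$$\mathbb P(\tau<\infty)\le\Big(\frac{3K(\theta_{t_0})+1/t_0}{k_1}\Big)^p+C_pt_0^{-p}. \tag{III.2}$$

**Proof.** Put $V_t=(1+X_t)^p$. On $\{\tau\ge t\}$, Taylor's theorem and Proposition II.1 give
$$\mathbb E_tV_t\le V_{t-1}-\frac{3p}{4t}V_{t-1}+\frac{C_p}t(1+X_{t-1})^{p-1}
\le\Big(1-\frac1t\Big)^{p/2}V_{t-1}+\frac{C_p}t .$$
The second inequality uses Young's and Bernoulli's inequalities, with a larger $C_p$. Multiplying by $t^{p/2}$ and summing proves (III.1).

Until time $\tau$, the conditional mean increment of $V_t/t^p$ is at most $C_pt^{-p-1}$. Its initial value is at most $(3K(\theta_{t_0})+1/t_0)^p$, and its value at $\tau$ exceeds $k_1^p$. Optional stopping proves (III.2). $\square$

### Proposition III.2 (chi-square comparison)

**Claim.** As $T\to\infty$, uniformly over $t_1\le t_0\le T^{1/4}$ and $K(\theta_{t_0})\le k_1$,
$$\mathbb E[2TK(\theta_T);\tau\ge T]\le r+o(1),$$
and, for each $x>0$,
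$$\mathbb P(2TK(\theta_T)>x,\ \tau\ge T)\le\mathbb P(\chi_r^2>x)+o(1).$$

**Proof.** Let $t_2=\lceil T^{3/4}\rceil\ge t_0^3$. By (III.1), every moment of $X_t\mathbf 1_{\{\tau\ge t\}}$ is bounded for $t\ge t_2$. By (I.3), it therefore suffices to prove the claims with $X_T$ in place of $2TK(\theta_T)$. The moment bounds also give, for $t_2<t\le T$,
$$\mathbb E[\omega(1+X_{t-1})^2;\tau\ge t]\le C(\log T)^{-1/2}. \tag{III.3}$$

**STEP 1 (mean).** Put $m_t=\mathbb E[X_t;\tau\ge t]$. Equations (II.1) and (III.3) give $tm_t\le(t-1)m_{t-1}+r+o(1)$. Summing from $t_2$ yields $m_T\le r+o(1)$.

**STEP 2 (comparison function).** Let $h:[0,\infty)\to[0,1]$ be smooth and nondecreasing, with compactly supported derivative. For $\xi\sim\mathcal N(0,\mathrm{Id}_r)$ and $y\in\mathbb R^r$ with $|y|^2=x$, define
$$F(s,x)=\mathbb E\,h\big(|e^{-s/2}y+\sqrt{1-e^{-s}}\,\xi|^2\big).$$
The Ornstein–Uhlenbeck backward equation reads
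$$\partial_sF=(r-x)\,\partial_xF+2x\,\partial_x^2F .$$

Differentiating the Poisson-mixture formula for the noncentral chi-square law shows that $\partial_x^jF$ equals $e^{-js}$ times the corresponding average of $h^{(j)}$ in dimension $r+2j$. Hence
$$\partial_xF\ge0,\qquad |\partial_x^jF|\le Ce^{-s}\quad(1\le j\le4),\qquad |\partial_sF|+|\partial_s^2F|\le Ce^{-s}(1+x)^2 .$$

**STEP 3 (telescoping).** Put $s_t=\log(T/t)$, so that $\gamma e^{-s_t}=1/T$. Expand $F$ to second order in $x$ and first order in $s$. By Proposition II.1 and the backward equation, on $\{\tau\ge t\}$,
$$\mathbb E_tF(s_t,X_t)-F(s_{t-1},X_{t-1})
\le\gamma(r_t-r)\,\partial_xF(s_t,X_{t-1})+\frac CT\,\omega(1+X_{t-1})^2 .$$
The first term on the right is nonpositive. Since $F\ge0$, summing and using (III.3) gives
$$\mathbb E[h(X_T);\tau\ge T]\le\mathbb E[F(s_{t_2},X_{t_2});\tau\ge t_2]+o(1)\le\mathbb Eh(\chi_r^2)+o(1).$$
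The last inequality uses $s_{t_2}\to\infty$ and the bounded mean of $X_{t_2}$. Approximating the indicator of a half-line from above by such functions $h$ completes the proof. $\square$

### Proof of Theorem 1

For (a), equation (III.2) gives $\limsup_{t_0\to\infty}\mathbb P(\tau<\infty)\le(3/8)^p$ for every $p$, uniformly in the start.

Part (b) follows from Proposition III.2, since $\Omega\subset\{\tau\ge T\}$.

For (c), we have $X_{t_0}\le3b$, so (III.1) is bounded uniformly in $t$. For large $t_0$, the first time that $K(\theta_t)>t^{-\beta}$ is at most $\tau$, and at that time $X_t>t^{1-\beta}$. The failure probability is thus at most $C_{p,b}\sum_{t\ge t_0}t^{-p(1-\beta)}$. Choose $p>1/(1-\beta)$. $\square$

### Proof of Theorem 2

Let $a=1/(8d)$. By Assumption 2 and the Marcinkiewicz–Zygmund inequality, each grid average at stage $n$ deviates from its mean by more than $n^{-1/8}$ with probability $O(n^{-q/8})$, for every $q$. The grid has at most $\sqrt n$ points, and by (I.3) one of them has $K=O(n^{-1/d})$. Hence
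$$K(\bar\theta_n)\le Cn^{-a}$$
except with probability smaller than every power of $1/n$. Call such a pilot *accurate*.

Let $t_0$ be the largest power of two not exceeding $T^{1/4}$. If its pilot is accurate, the safeguard ensures $d_H^2(\theta_{t_0},\theta_*)\le Ct_0^{-a/2}$. The function $d_H(\cdot,\theta_*)$ is continuous on the torus and vanishes only on $Z$. For large $T$ we therefore have $\theta_{t_0}\in U$, and (I.3) gives $K(\theta_{t_0})\le Ct_0^{-a/2}$.

After $t_0$, consider the run that ignores inaccurate pilots. It agrees with the actual run except with probability $o(1/T)$. If it makes a replacement at a time $n\le\tau$, the triangle inequality and (I.3) show that the discarded point has $\|\eta\|^2\ge n^{-a/2}/2$. The pilot has $\|\eta\|^2\le Cn^{-a}$. Every replacement thus decreases $\|\eta\|$.

Lemma III.1 and Proposition III.2 now apply, conditionally on the past at $t_0$. Taking $p$ large in (III.2) gives $\mathbb P(\tau<\infty)=o(1/T)$. Since $K$ is bounded, all exceptional events together contribute $o(1/T)$ to the risk. Proposition III.2 gives both conclusions. $\square$

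### Proof of Theorem 3

The set $Z$ is finite, and near it $\operatorname{dist}(\theta,Z)=O(\varepsilon)$. We may take $U$ small enough that $\mathcal I^{-1}$ and $Q$ are bounded on it. At a point of $Z$ we have $J\mathcal I^{-1}s=\xi_t$. Analyticity and (I.1) therefore give
$$\mathbb E_t\|JGs-\xi_t\|^2=O(\omega^2).$$
Moreover $|u|\le C\gamma\zeta$, so $\|n\|\le C\gamma^2\zeta^2$ in (II.7).

Put $D_t=t\eta_{\theta_t}-\sum_{j\le t}\xi_j$. Its increment is $t(\eta_{\theta_t}-\eta)+\eta-\xi_t$. By (1), (II.4), (II.5) and (II.7), on $\{\tau\ge t\}$ this increment has conditional mean $O(\omega\sigma)$ and conditional second moment $O(\omega^2)$.

Sum the increments from $t_2=\lceil T^{3/4}\rceil$ to $T\wedge\tau$, and use (III.1). In mean-square norm, the initial value on $\{\tau\ge t_2\}$ is $O(\sqrt{t_2})$. The drift is $\sum_{t\le T}o(t^{-1/2})=o(\sqrt T)$. The martingale part is $o(\sqrt T)$ by orthogonality. Thus $\mathbb E[\|D_T\|^2;\Omega]=o(T)$. $\square$

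## Appendix IV. The first-order barrier

**Notation.** Put $w=y-x^2$. In both models, $K(\theta)\to0$ implies $\theta\to0$. For (A), this follows from Pinsker's inequality and the characteristic function below.

### Lemma IV.1 (normal form)

**Claim.** Near the origin, $K\asymp\varepsilon^2\asymp w^2+x^{2k}$. The score is a linear transformation of a random vector $S_\theta\in\mathbb R^2$ with these properties:

1. $|\mathbb ES_\theta|\le C\varepsilon$.
2. $S_\theta\to S_0$ in every $L^q(P_*)$ as $\theta\to0$.
3. The coordinates of $S_0$ are linearly independent, centered polynomials of a Gaussian observation.

**Proof.** In (B), take $S_\theta=Y-(w,x^k)$.

In (A), Gaussian integrability shows that for each $q$, on some neighborhood of the origin, $\rho_\theta$ is analytic and $1/\rho_\theta$ is bounded in $L^q(P_*)$. The characteristic function is
$$\cos(x\xi)\,e^{x^2\xi^2/2}\,e^{-(1-w)\xi^2/2}
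=\big(1-x^4\xi^4/12+O(x^6)\big)\,e^{-(1-w)\xi^2/2}.$$
In the coordinates $(x,w)$ we therefore have $\rho=\rho^{0}(w)+x^4f(x,w)$, with both terms analytic. At the origin, $\partial_w\rho^0=-\mathrm{He}_2/2$ and $f=-\mathrm{He}_4/12$, where $\mathrm{He}_j$ are the Hermite polynomials. This gives the order of $\varepsilon$.

Take $S_\theta=(\partial_w\rho,\ x^{-3}\partial_x\rho)/\rho$. Its numerator is analytic and centered. Property 1 follows as in (1), and the other two follow from the expansion. $\square$

### Proof of Theorem 4

We may assume $\beta<1$, since decreasing $\beta$ enlarges the event. Call this event $\mathcal E$.

**STEP 1 (form of a step).** Write $S=S_{\theta_{t-1}}(Y_t)$. For some predictable vectors $a,b\in\mathbb R^2$,
$$\Delta x=b^\top S,\qquad\Delta w=a^\top S-(b^\top S)^2 .$$
Let $\ell=|a|+|b|^2$. If $\ell=1$, the polynomial $a^\top S_0-(b^\top S_0)^2$ is nonzero: its mean is negative when $b\ne0$, and otherwise $a\neq0$. It is therefore nonzero almost surely. By compactness and scaling, uniformly over $\ell>0$,
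$$\mathbb E_t(\Delta w)^2\ge c\ell^2\ \text{ near the origin},\qquad
\mathbb P_t(|\Delta w|\le\delta\ell)\to0\ \text{ as }(\delta,\theta_{t-1})\to0. \tag{IV.1}$$

**STEP 2 (removing large steps).** Divide time into blocks $(L,2L]$, with $L=n,2n,4n,\dots$. On such a block put $\nu=CL^{-\beta/2}$, with $C$ chosen so that $K\le L^{-\beta}$ implies $|w|\le\nu$ and $\varepsilon\le\nu$.

Stop just after the first violation of $K(\theta_t)\le t^{-\beta}$, or just before the first step with $\ell>\nu\log L$, whichever comes first. In the second case, $\mathcal E$ requires that step to satisfy $|\Delta w|\le2\nu\le2\ell/\log n$. By (IV.1), the probability that $\mathcal E$ occurs and the process is stopped is $o(1)$. All sums below run over the steps taken before stopping.

**STEP 3 (little noise along the valley).** Let $\phi(w)=w-w^2/(4\nu)$. Then $\phi'\in[1/2,3/2]$ for $|w|\le\nu$. Lemma IV.1 gives $\mathbb E_t\Delta w\le C\nu|a|-c|b|^2$. With (IV.1),
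$$\mathbb E_t\Delta\phi=\phi'(w)\,\mathbb E_t\Delta w-\frac{\mathbb E_t(\Delta w)^2}{4\nu}
\le-c|b|^2+C\nu|a|-\frac{c|a|^2}\nu\le-c|b|^2+C\nu^3 .$$

At the start of a block that is reached, $\phi\le\nu$. After its last step,
$$|w|\le C\nu(\log L)\max_t(1+|S|^2),$$
where the maximum is over at most $L$ steps. For each fixed $q$ and large $n$, the conditional $q$th moments of $S$ are bounded. The expected terminal value of $-\phi$ is therefore at most $\nu L^{o(1)}$. This is at most $L\nu^3$, because $\beta<1$. Summing the drift inequality over the block yields
$$\mathbb E\sum|b|^2\le CL\nu^3. \tag{IV.2}$$

**STEP 4 (little movement along the valley).** By (IV.2), the martingale part of $\sum\Delta x$ over a block has $L^2$ norm at most $C(L\nu^3)^{1/2}$. Since $|\mathbb E_t\Delta x|\le C\nu|b|$, the drift part has $L^1$ norm at most $C\nu\sqrt L\,(L\nu^3)^{1/2}$. Both are $O(L\nu^{5/2})=O(L^{1-5\beta/4})$.

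As $\beta>4/5$, the absolute displacements of $x$ over all blocks have total mean $O(n^{1-5\beta/4})$. On $\mathcal E$ we have $x_t\to0$. If the process is never stopped, that total must then be at least $x_n=n^{-1/(2k)}$. Markov's inequality gives
$$\mathbb P(\mathcal E)\le o(1)+Cn^{\,1-5\beta/4+1/(2k)}\to0 .$$
None of the bounds depends on the gain matrices. $\square$
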